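# Nearest Neighbor Representations of Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the closest anchor. Kilic, Sima and Bruck represented the inner product mod 2 of two $n$-bit vectors (IP2) with $2^n$ anchors and suggested that this might be optimal at constant resolution. We show that it is not: $O(3^{n/2})$ anchors suffice at resolution 2, and $O(1.69^n)$ suffice at a larger constant resolution. The second bound holds for every symmetric function of $n$ copies of a two-input gate on disjoint inputs. Disjointness is necessary. For every $\varepsilon>0$ and all large $n$, some symmetric function of $O_\varepsilon(n^2)$ gates $X_i\wedge Y_j$ needs $2^{(1-\varepsilon)n}$ anchors at any resolution, and $\mathrm{poly}(n)\,2^n$ anchors suffice for all polynomial-size circuits of this form.

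## I. Introduction

A nearest neighbor classifier stores labeled points, called *anchors*, and answers a query with the label of the closest one. Its memory cost depends on how many anchors it stores and how precisely it stores them. Hajnal, Liu and Turán [12] studied the first quantity for Boolean functions, and Kilic, Sima and Bruck [14] added the second. Later work relates the model to circuits [9], [15], counts the functions it can represent [2], and examines its stability under local changes [17]. We ask how far the constructions of [15] for depth-2 circuits can be improved when every first-layer gate has two inputs.

We write $d(a,b)$ for Euclidean distance and $|X|$ for the number of ones in a binary vector $X$.

**Definition 1.** A finite set of labeled anchors in $\mathbb R^N$ is an *NN representation* of a function $f$ on $\{0,1\}^N$ if, for every input $Z$, all anchors nearest to $Z$ have label $f(Z)$. Its *size* is the number of anchors, and $NN(f)$ is the smallest possible size.

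For Boolean $f$ this is the usual definition. We allow integer labels in intermediate steps.

**Definition 2.** The *resolution* of a reduced fraction $a/b$ is $\lceil\log_2(1+\max\{|a|,|b|\})\rceil$. The resolution of a representation with rational anchors is the largest resolution of a coordinate.

Let $g$ be a two-input Boolean function. A function of $X,Y\in\{0,1\}^n$ belongs to $\mathrm{SYM}_n\circ g$ if it depends only on $\sum_j g(X_j,Y_j)$. The main example is
$$\mathrm{IP2}_{2n}(X,Y)=X^TY \bmod 2 .$$
Every function of the Hamming distance between $X$ and $Y$ is another.

Forster's sign-rank theorem [10] gives $NN(\mathrm{IP2}_{2n})\ge 2^{n/2}$ [12], [13]. The best earlier upper bound we know is the construction of [15], which spends one anchor on each of the $2^n$ output patterns of the first layer. It has constant resolution, and its authors raise the possibility that it is optimal under this constraint. Amano [1] obtained depth-2 threshold circuits of size $O(1.682^n)$ for IP2. That bound does not transfer to NN representations, since a top threshold gate adds its inputs while an NN representation selects a single anchor.

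Our contributions are as follows.

1. The size $2^n$ is optimal for IP2 when each coordinate takes only two values across the anchors, as in [15]. With the three values $0,\frac13,1$, size $O(3^{n/2})$ is possible.
2. Our main construction gives every function in $\mathrm{SYM}_n\circ g$ a constant-resolution representation of size $O(1.69^n)$. For IP2, constant resolution also comes arbitrarily close to the growth rate of unrestricted representations.
3. No such exponential saving is possible in general when gates share inputs. For polynomial-size circuits with a symmetric top gate and first-layer gates $X_i\wedge Y_j$, the worst-case NN complexity is $2^{(1+o(1))n}$.

The lower bound in the third item doubles the exponent of $2^{n/2}$, the largest earlier NN lower bound we know for a $2n$-input function with polynomial-size circuits. The main construction and the hard circuits are both obtained by random choices.

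Section II treats anchors with few coordinate values. Section III gives the main construction, and Section IV treats shared inputs. Table I summarizes the bounds.

**Table I. Summary of the results**

| Function | Anchors | Size | Source |
|---|---|---|---|
| $\mathrm{IP2}_{2n}$ | unrestricted | $\ge 2^{n/2}$ | [12], [13] |
| $\mathrm{IP2}_{2n}$ | two values per coordinate | exactly $2^n$ | [15], Thm. 2 |
| $\mathrm{IP2}_{2n}$ | resolution 2 | $O(3^{n/2})$ | Thm. 1 |
| $\mathrm{SYM}_n\circ g$ | resolution $O(1)$ | $O(1.69^n)$ | Thm. 3 |
| any SYM of $m$ gates $X_i\wedge Y_j$ | resolution $O(\log mn)$ | $\le 2(m+1)2^n$ | Thm. 4 |
| some SYM of $O_\varepsilon(n^2)$ such gates | unrestricted | $>2^{(1-\varepsilon)n}$ | Thm. 4 |

## II. NN Representations of IP2 with Few Coordinate Values

Representations on disjoint inputs can be combined without increasing the resolution.

**Lemma 1.** Suppose $f(Z)$ and $f'(Z')$ have disjoint inputs and representations of sizes $M$ and $M'$, both of resolution at most $R$. Then every function of the pair $(f(Z),f'(Z'))$ has a representation of size $MM'$ and resolution at most $R$.

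*Proof.* Take all concatenations $(a,a')$ of anchors. Squared distances add, so $(a,a')$ is nearest to $(Z,Z')$ exactly when $a$ is nearest to $Z$ and $a'$ is nearest to $Z'$. Label it by applying the given function to the two labels. ∎

Applying Lemma 1 to $n$ AND gates gives $2^n$ anchors. Two gates together, however, need only three.

**Theorem 1.** $\mathrm{IP2}_{2n}$ has a representation with entries in $\{0,\frac13,1\}$, and hence resolution 2, of size $3^{n/2}$ for even $n$ and $2\cdot3^{(n-1)/2}$ for odd $n$.

*Proof.* For $n=2$, order the inputs as $Z=(X_1,Y_1,X_2,Y_2)$ and take
$$a_0=\left(\tfrac13,\tfrac13,\tfrac13,\tfrac13\right),\qquad a_1=(1,1,0,0),\qquad a_2=(0,0,1,1),$$
with labels $0,1,1$. Writing $r_j=X_j+Y_j$, we have
$$d(a_0,Z)^2=\tfrac49+\tfrac13(r_1+r_2),\qquad d(a_1,Z)^2=2-r_1+r_2 .$$
These are never equal. The second is smaller exactly when $2r_1-r_2>7/3$, that is, when $X_1Y_1=1$ and $X_2Y_2=0$. The symmetric statement holds for $a_2$, so the three anchors represent $\mathrm{IP2}_4$.

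For $n=1$, use $(\frac13,\frac13)$ and $(1,1)$ with labels 0 and 1. The squared distances are $\frac29+\frac13r_1$ and $2-r_1$. The second is smaller for $r_1=2$ and larger otherwise. Lemma 1 completes the proof. ∎

The third value is necessary. The next bound is an NN analogue of the $(3/2)^n$ bound of Basu et al. [4] for computing parity as a threshold of ANDs.

**Theorem 2.** Suppose that each coordinate takes at most $\kappa\ge2$ values across the anchors of a representation of $\mathrm{IP2}_{2n}$. Then its size is at least $(\kappa/(\kappa-1))^n$.

*Proof.* Fix $Y$ to the all-ones vector $\mathbf 1$, so that flipping any bit of $X$ changes the output. For each $j\le n$, fix a set of $\kappa$ numbers containing the $X_j$-coordinates of all anchors. Let $\theta$ be any vector in the product of these sets, and choose an anchor $a$ and an input $X$ that jointly minimize
$$\Phi(a,X)=d(a,(X,\mathbf 1))^2-|X|+2\theta^TX .$$
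For fixed $a$, this is affine in $X$, and $X_j$ has coefficient $2(\theta_j-a_j)$. If $a_j=\theta_j$, flipping $X_j$ gives another minimizer. Then $a$ is nearest to two inputs with different outputs, which is impossible.

Hence, for each of the $\kappa^n$ vectors $\theta$, some anchor differs from $\theta$ in all $n$ coordinates. One anchor does so for only $(\kappa-1)^n$ vectors. ∎

## III. NN Representations of Symmetric Functions of Disjoint Two-Input Gates

It is enough to divide the cube into regions on which the number of active gates is affine. The regions need not determine the outputs of the individual gates.

**Definition 3.** Pairs $(L_i,P_i)$ of affine functions with integer coefficients *linearize* a function $q$ on $\{0,1\}^N$ if $q(Z)=P_i(Z)$ whenever $L_i(Z)=\max_jL_j(Z)$.

The following conversion combines two known devices. The first is the family of tangents to a parabola used for parity in [13]. The second stores constant terms in an extra coordinate [9]. We let the last input coordinate play that role, which costs a factor of 2.

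**Lemma 2.** Let $N\ge2$. Suppose $q:\{0,1\}^N\to\{0,\dots,m\}$ is linearized by $M$ pairs whose coefficients, including constant terms, are bounded in absolute value by an integer $U\ge m\ge1$. Then $q$ has a representation of size at most $2(m+1)M$ and resolution $O(\log NU)$.

*Proof.* For each $i$ and each $t\in\{0,\dots,m\}$, define
$$G_{i,t}=11NU^2L_i+2tP_i-t^2. \tag{1}$$
On the cube, $|2tP_i-t^2|\le5NU^2$. So if $(i,t)$ maximizes $G_{i,t}(Z)$, then $i$ maximizes $L_i(Z)$, and therefore $P_i(Z)=q(Z)$. Since $2tq-t^2$ has its unique maximum at $t=q$, we also get $t=q(Z)$.

We now turn these functions into anchors. The absolute values of the coefficients of each $G_{i,t}$ sum to at most $V=27N^2U^3$. Put $Q=8V$. For $\sigma\in\{0,1\}$, write $G_{i,t}(Z',\sigma)=w^TZ'+b$, where $Z'$ holds the first $N-1$ bits. Create the anchor
$$a_{i,t,\sigma}=\left(\frac{w}{Q^2},\ \sigma+\frac{c}{Q^2}\right),\qquad c=\left\lfloor Q\sqrt{2(V-b)}\right\rfloor,$$
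with label $t$. We have
$$\frac{\|w\|_2^2}{Q^2}\le\frac1{64},\qquad 0\le2(V-b)-\frac{c^2}{Q^2}\le\frac{4\sqrt V}{Q}\le\frac12,\qquad \frac c{Q^2}\le\frac14 .$$

**Case 1 (the last bit of $Z$ is $\sigma$).** Expanding the distance gives
$$Q^2\left(d(a_{i,t,\sigma},Z)^2-|Z'|\right)=2V-2G_{i,t}(Z)+e,\qquad |e|\le\tfrac12. \tag{2}$$
In particular, this quantity is less than $4V+1$.

**Case 2 (the last bit of $Z$ is $1-\sigma$).** The last coordinates differ by at least $3/4$. The left side of (2) is therefore at least $\frac9{16}Q^2-2V>4V+1$.

Every nearest anchor thus falls under Case 1. The values $G_{i,t}(Z)$ are integers, so by (2) a nearest anchor maximizes $G_{i,t}(Z)$ and has label $q(Z)$. Deleting the anchors that are never nearest removes any coinciding anchors with different labels. All coordinates are fractions with denominator $Q^2$ and absolute value at most 2, which gives the resolution. ∎

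To linearize $X^TY$, set
$$u=X+Y-\mathbf 1,\qquad v=X-Y .$$
Both vectors lie in $\{-1,0,1\}^n$, and exactly one of $u_j,v_j$ is nonzero for each $j$. Hence
$$\|u\|_1+\|v\|_1=n,\qquad 2X^TY=\mathbf 1^Tu+\|u\|_1=|X|+|Y|-\|v\|_1. \tag{3}$$
It therefore suffices to find a sign vector $s$ with $s^Tu=\|u\|_1$ or with $s^Tv=\|v\|_1$. This is cheap when the vector in question is sparse.

One of $u,v$ always has at most $n/2$ nonzero entries, but the representation must also detect which one. We use an inexpensive test on $u$ that gives only partial information. If it fails, $u$ is somewhat sparse. If it succeeds, $v$ is sparse enough to pay for the test.

The next lemma supplies the sign vectors. Part (a) is the standard random construction of universal sets [16].

**Lemma 3.** In both statements, $w$ ranges over $\{-1,0,1\}^n$ and $k,\ell$ are integers.

(a) For $0\le k\le n$, there is a set $S_k\subseteq\{\pm1\}^n$ of size at most $2n2^k$ such that $\max_{s\in S_k}s^Tw=\|w\|_1$ whenever $\|w\|_1\le k$.

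(b) For $0\le5\ell\le n$, there is a set $T\subseteq\{\pm1\}^n$ of size $O(n^2)\,(2^{13}/5^5)^\ell$ such that $\max_{\tau\in T}\tau^Tw\ge3\ell$ whenever $\|w\|_1\ge5\ell$.

*Proof.* Suppose a uniformly random sign vector serves each relevant $w$ with probability at least $\beta$. Then $\lceil2n/\beta\rceil$ independent samples miss some $w$ with probability at most $3^ne^{-2n}<1$. For (a), take $\beta=2^{-k}$.

For (b), fix $5\ell$ nonzero coordinates of $w$. With probability $\binom{5\ell}{\ell}2^{-5\ell}$, exactly $\ell$ of them receive the wrong sign, so that together they contribute $3\ell$. Independently, the remaining coordinates have a nonnegative sum with probability at least $1/2$. Since $\ell$ is the mode of the binomial distribution with parameters $5\ell$ and $1/5$,
$$\binom{5\ell}{\ell}\left(\tfrac15\right)^\ell\left(\tfrac45\right)^{4\ell}\ge\frac1{5\ell+1}.$$
We can therefore take $\beta=(5^5/2^{13})^\ell/(2n+2)$. ∎

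Let $\gamma=1/\log_2(5/2)=0.7564\ldots$, so that $2^\gamma=1.6893\ldots$.

**Theorem 3.** Let $g$ be any two-input Boolean function. Every function in $\mathrm{SYM}_n\circ g$ has

(i) a representation of size $O(n^42^{\gamma n})$ and resolution $O(\log 2n)$, and

(ii) a representation of size $O(1.69^n)$ and resolution $O(1)$.

All implied constants are absolute.

*Proof.* Put $\ell=\lfloor\gamma n/5\rfloor$ and take the sets from Lemma 3. We use two types of pairs. Type 1 has one pair for each $\tau\in T$ and $s\in S_{n-3\ell}$:
$$L=(n+1)(2\tau^Tu-6\ell+1)+s^Tv,\qquad P=\tfrac12\left(|X|+|Y|-s^Tv\right).$$
Type 2 has one pair for each $s\in S_{5\ell}$:
$$L=s^Tu,\qquad P=\tfrac12(\mathbf 1+s)^Tu .$$
All these functions are affine in $(X,Y)$, with integer coefficients of size $O(n^2)$.

**Claim.** These pairs linearize $X^TY$.

**Case 1 (some $\tau\in T$ has $\tau^Tu\ge3\ell$).** Then $\|u\|_1\ge3\ell$, so $\|v\|_1\le n-3\ell$. By Lemma 3(a), the maximum of $s^Tv$ over $S_{n-3\ell}$ is $\|v\|_1\ge0$. The largest value of $L$ of Type 1 is thus at least $n+1$, while all values of Type 2 are at most $n$. So every maximizer has Type 1. Since $\tau$ and $s$ vary independently, it satisfies $s^Tv=\|v\|_1$, and (3) gives $P=X^TY$.

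**Case 2 (every $\tau\in T$ has $\tau^Tu\le3\ell-1$).** All values of Type 1 are at most $-(n+1)+n<0$. By Lemma 3(b), $\|u\|_1<5\ell$. The largest value of Type 2 is therefore $\|u\|_1\ge0$. So every maximizer has Type 2 and satisfies $s^Tu=\|u\|_1$, and (3) again gives $P=X^TY$. This proves the claim.

There are $O(n2^{\gamma n})$ pairs of Type 2. The number of pairs of Type 1 is
$$O(n^3)\left(\frac{2^{13}}{5^5}\right)^{\ell}2^{n-3\ell}=O(n^3)\,2^n\left(\frac45\right)^{5\ell}=O(n^32^{\gamma n}),$$
where the last step uses $5\ell>\gamma n-5$ and $(5/2)^\gamma=2$.

Now write $g(x,y)=c_0+c_1x+c_2y+c_3xy$ with integers $|c_i|\le2$. The number of active gates is
$$q=c_0n+c_1|X|+c_2|Y|+c_3X^TY .$$
Substituting each $P$ for $X^TY$ linearizes $q$. Lemma 2 then represents $q$ with $O(n^42^{\gamma n})$ anchors and resolution $O(\log 2n)$. Applying the top gate to the labels proves (i).

For (ii), note that $2^\gamma<1.69$. We can thus fix a constant $k$ for which this representation of $q$ on $k$ gates has at most $1.69^k$ anchors. Its resolution is a constant. Split the $n$ gates into $\lfloor n/k\rfloor$ blocks of $k$ gates and a remainder. Use this representation on each block, and use all binary vectors, fewer than $4^k$, as anchors on the remainder. The output is a function of the block counts, so Lemma 1 proves (ii). ∎

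The constants in (ii) are large, and Theorem 1 is preferable for IP2 at small $n$. The block argument also shows that constant resolution can approach the best possible growth rate, whatever that rate is.

**Corollary 3.1.** The limit $\rho=\lim_n NN(\mathrm{IP2}_{2n})^{1/n}$ exists and satisfies $\sqrt2\le\rho\le2^\gamma$. For every $\varepsilon>0$, $\mathrm{IP2}_{2n}$ has representations of size $O_\varepsilon((\rho+\varepsilon)^n)$ and resolution $O_\varepsilon(1)$.

*Proof.* The product in Lemma 1 shows that $NN(\mathrm{IP2}_{2n})$ is submultiplicative in $n$, so the limit exists by Fekete's lemma. The bounds follow from [12] and Theorem 3.

Fix $k$ with $NN(\mathrm{IP2}_{2k})\le(\rho+\varepsilon)^k$. Correctness is witnessed by finitely many strict inequalities, so an optimal representation can be perturbed to have rational anchors. Use it on blocks of $k$ gates as above. ∎

A *linear decision list* evaluates linear threshold functions in order and outputs the label of the first one that fires.

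**Corollary 3.2.** For every two-input $g$, every function in $\mathrm{SYM}_n\circ g$ has a linear decision list of depth $O(1.69^n)$ with integer weights bounded by a polynomial in $n$.

*Proof.* We follow [9, Lemma 1]. The functions (1) used for Theorem 3(i) take integer values in $[-V,V]$ with $V=\mathrm{poly}(n)$. For $c=V,V-1,\dots,-V$, list all the tests $G_{i,t}\ge c$. The first to fire belongs to a maximizer, so its index $t$ equals $q$. The depth is $\mathrm{poly}(n)2^{\gamma n}=O(1.69^n)$. ∎

## IV. NN Representations of Circuits with Shared Inputs

We now allow any multiset of gates $X_i\wedge Y_j$ in the first layer. If $W_{ij}$ is the number of copies of $X_i\wedge Y_j$, the top gate sees the inner product $X^TWY$. These circuits need not satisfy the orthogonality condition of [15].

Our lower bound uses constant rectangles. The corresponding lemma for linear decision lists is due to Turán and Vatan [19] and Chattopadhyay et al. [8]. For anchors we use the exchange argument from optimal assignment; compare [3].

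**Lemma 4.** If $f(X,Y)$ on $\{0,1\}^n\times\{0,1\}^n$ has a representation of size $M$, then $f$ is constant on some $A\times B$ with $|A|=|B|\ge2^n/M$.

*Proof.* Let $D(X,Y)$ be the squared distance from $(X,Y)$ to a nearest anchor. Choose a permutation $\pi$ of $\{0,1\}^n$ that minimizes $\sum_XD(X,\pi X)$. Some anchor $a$ is nearest to $(X,\pi X)$ for all $X$ in a set $A$ of size at least $2^n/M$.

Squared distance is a function of $X$ plus a function of $Y$. Hence, for distinct $X,X'\in A$,
$$\begin{aligned}D(X,\pi X')+D(X',\pi X)&\le d(a,(X,\pi X'))^2+d(a,(X',\pi X))^2\\&=D(X,\pi X)+D(X',\pi X').\end{aligned}$$
The minimality of $\pi$ forces equality. So $a$ is nearest to every point of $A\times\pi(A)$. ∎

We need two results from additive combinatorics. Let $p$ be prime, let $S\subseteq\mathbb F_p^n$ be nonempty, and let $K\ge2$. Write $E(S)$ for the number of solutions of $s_1-s_2=s_3-s_4$ in $S$.

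- *Balog–Szemerédi–Gowers* [18, Sec. 2.5]. If $E(S)\ge|S|^3/K$, then some $S'\subseteq S$ has $|S'|\ge K^{-O(1)}|S|$ and $|S'+S'|\le K^{O(1)}|S'|$.
- *Polynomial Freiman–Ruzsa* [11]. If $|S+S|\le K|S|$, then $S$ is covered by $K^{O_p(1)}$ cosets of a subspace of size at most $|S|$.

Together they give a constant $C=C(p)$ with the following property.

> (★) If $E(S)\ge|S|^3/K$, then there is a subspace $H$ with $|H|\le|S|$, one of whose cosets contains at least $K^{-C}|S|$ elements of $S$.

The next lemma is a form of *approximate duality*, introduced by Ben-Sasson and Ron-Zewi [6] to construct two-source extractors. The argument is that of Ben-Sasson, Lovett and Ron-Zewi [5], extended to other moduli in [7]. We include it for completeness.

**Lemma 5.** Fix a prime $p$ and $\delta>0$, and let $n$ be sufficiently large. Let $W\in\mathbb F_p^{n\times n}$, and let $A,B\subseteq\mathbb F_p^n$ be nonempty. Suppose $a^TWb$ omits some value of $\mathbb F_p$ on $A\times B$. Then there are $A'\subseteq A$ and $B'\subseteq B$, each of relative size at least $2^{-\delta n}$, such that
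$$(a-a')^TW(b-b')=0\qquad\text{for all }a,a'\in A',\ b,b'\in B'.$$

*Proof.* Expand the indicator of the omitted value in characters of $\mathbb F_p$. Its average over $A\times B$ is zero, so some primitive $p$-th root of unity $\omega$ has $|\mathbb E_{a,b}\,\omega^{a^TWb}|\ge1/p$. Define
$$\varphi(a)=\mathbb E_{b\in B}\,\omega^{a^TWb},\qquad \eta_0=\frac1{2p},\qquad\eta_{t+1}=\frac{\eta_t^2}2 .$$
The set $A_0=\{a\in A:|\varphi(a)|\ge\eta_0\}$ has size at least $\eta_0|A|$.

**Step 1 (a sequence of difference sets).** Suppose $|\varphi|\ge\eta_t$ on a nonempty set $A_t$. Choose unit complex numbers $c_a$ with $c_a\varphi(a)=|\varphi(a)|$. By Cauchy–Schwarz,
$$\eta_t^2\le\mathbb E_{b}\left|\mathbb E_{a\in A_t}c_a\omega^{a^TWb}\right|^2\le\mathbb E_{a,a'\in A_t}|\varphi(a-a')| .$$
Thus at least an $\eta_{t+1}$ fraction of the pairs have $|\varphi(a-a')|\ge\eta_{t+1}$.

Group these differences by the interval $[2^j,2^{j+1})$ containing their number of representations as $a-a'$. There are at most $\Lambda=n\log_2p+1$ groups. Let $A_{t+1}$ be the group that accounts for the most pairs. Every $F\subseteq A_{t+1}$ then satisfies
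$$\Pr_{a,a'\in A_t}[a-a'\in F]\ge\frac{\eta_{t+1}}{2\Lambda}\cdot\frac{|F|}{|A_{t+1}|}. \tag{4}$$

**Step 2 (a subspace).** Fix an integer $J>2C\log_2(p)/\delta$ and put $K=p^{2n/J}$. Then $K^{-C}=2^{-\delta'n}$ for a constant $\delta'<\delta$. Since $1\le|A_t|\le p^n$ for all $t$, some $t<J$ has $|A_{t+1}|\le p^{n/J}|A_t|$. By (4) and Cauchy–Schwarz, for large $n$,
$$E(A_t)\ge\left(\frac{\eta_J}{2\Lambda}\right)^2\frac{|A_t|^4}{|A_{t+1}|}\ge\frac{|A_t|^3}K .$$
By (★), a coset $z+H$ with $|H|\le|A_t|$ contains at least a $K^{-C}$ fraction of $A_t$.

**Step 3 (the set $B'$).** Write $b\sim b'$ if $W(b-b')$ is orthogonal to $H$. Expanding the square and summing over $H$ gives
$$\eta_t^2K^{-C}|H|\le\sum_{a\in z+H}|\varphi(a)|^2\le|H|\Pr_{b,b'\in B}[b\sim b'] .$$
So some equivalence class $B'$ has relative size at least $\eta_t^2K^{-C}$.

**Step 4 (the set $A'$).** Suppose a coset of $H$ contains an $\alpha$ fraction of $A_{s+1}$, where $s<t$. Apply (4) at index $s$ to this part of $A_{s+1}$, and fix the best $a'$. It follows that a coset of $H$ contains at least an $\alpha\eta_J/(2\Lambda)$ fraction of $A_s$. Descending from $A_t$ to $A_0$, we find $A'\subseteq A$ inside one coset of $H$, of relative size at least $\eta_0(\eta_J/(2\Lambda))^JK^{-C}$.

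Both relative sizes are at least $2^{-\delta'n}/\mathrm{poly}(n)$, which exceeds $2^{-\delta n}$ for large $n$. Finally, $a-a'$ lies in $H$ and $W(b-b')$ is orthogonal to $H$. ∎

**Theorem 4.** Consider circuits on $X,Y\in\{0,1\}^n$ with a symmetric top gate and first-layer gates of the form $X_i\wedge Y_j$, with repetitions allowed.

(i) Every such circuit with $m\ge1$ first-layer gates has a representation of size at most $2(m+1)2^n$ and resolution $O(\log 2mn)$.

(ii) For every $0<\varepsilon<1$ and all sufficiently large $n$, some such circuit with $O_\varepsilon(n^2)$ gates computes a function $f$ with $NN(f)>2^{(1-\varepsilon)n}$.

*Proof.* For (i), take one pair for each $X^*\in\{0,1\}^n$. Let $L$ be minus the Hamming distance from $X$ to $X^*$, and let $P=(X^*)^TWY$. These pairs linearize $X^TWY$. Apply Lemma 2 and relabel by the top gate.

For (ii), fix a prime $p>9^{2/\varepsilon}$ and put $r=\lceil\varepsilon n/2\rceil$. Call $W\in\mathbb F_p^{n\times n}$ *bad* if there are two lists $\xi_1,\dots,\xi_r$ and $\zeta_1,\dots,\zeta_r$ in $\{-1,0,1\}^n$, each linearly independent over $\mathbb F_p$, with $\xi_i^TW\zeta_j=0$ for all $i,j$.

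For fixed independent lists and uniformly random $W$, these $r^2$ values are independent and uniform. So $W$ is bad with probability at most $9^{nr}p^{-r^2}<1$. Fix a matrix that is not bad, regard its entries as integers in $\{0,\dots,p-1\}$, and define
$$f(X,Y)=1\iff X^TWY\equiv0\pmod p .$$
This is a circuit of the required form with fewer than $pn^2$ first-layer gates.

Suppose $NN(f)\le2^{(1-\varepsilon)n}$. By Lemma 4, $f$ is constant on some $A\times B$ with $|A|,|B|\ge2^{\varepsilon n}$. Whichever value $f$ takes there, $X^TWY$ omits a residue modulo $p$. Lemma 5 with $\delta=\varepsilon/3$ gives sets $A'$ and $B'$ of size at least $2^{2\varepsilon n/3}\ge2^r$.

An affine subspace of $\mathbb F_p^n$ of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $2^k$ binary vectors. The differences within $A'$ therefore include $r$ linearly independent vectors from $\{-1,0,1\}^n$, and so do those within $B'$. By the conclusion of Lemma 5, these two lists make $W$ bad, a contradiction. ∎

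## V. Conclusion and Future Directions

For a symmetric function of $n$ disjoint copies of a two-input gate, one anchor per first-layer pattern is exponentially more than necessary, even at constant resolution. When gates $X_i\wedge Y_j$ may share inputs, base 2 is optimal for polynomial-size circuits in the worst case.

We have not determined the growth rate for IP2, which now lies between $\sqrt2$ and $1.6894$. By Corollary 3.1, a lower bound on this rate that holds at every constant resolution also holds for unrestricted anchors. Other questions are whether resolution 2 allows a rate below $\sqrt3$, and whether the circuits in Theorem 4(ii) can be made explicit or of linear size.
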